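# Eviction Chains Simplify Randomized KV Caching: A Short Proof for Leaf Eviction

Claude

*Autonomous unpublished manuscript*

## Abstract

A prefix-sharing KV cache stores tokens in a tree and may evict only leaves. Wu, Silwal and Zhang (2026) proposed evicting a uniformly random unmarked leaf (RLT). Their main theorem states that RLT is $\Theta(\log(B-L))$-competitive, where $B$ is the cache capacity and $L$ is the minimum path length. We give a short, self-contained proof, which places the ratio between $H_{B-L+1}$ and $2H_{B-L+1}$. It rests on one observation: distinct leaves have no common descendant, so the eviction-chain argument for ordinary paging still works when evictions expose new leaves. The same argument covers continuous batching. As a by-product, we show that the competitive ratio of Leaf-LRU in the single-query setting is exactly $B-L+1$.

## 1 Introduction

Large Language Model (LLM) servers avoid recomputation by keeping the key-value (KV) pairs of earlier queries in a prefix tree. Wu et al. (2026) studied eviction from this tree through competitive analysis. Their central result is that a randomized marking rule, RLT, has a logarithmic ratio, while the default Leaf-LRU (L-LRU) has a linear one.

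The tree creates two difficulties. (i) A phase can begin in the middle of a query, so tokens can be held in the cache without having been accessed in that phase. (ii) An eviction can expose a new leaf, so the evicted tokens are not a uniform sample of the unmarked ones. The classical analysis of marking relies on that uniformity.

We handle (i) by keeping the marked set closed under ancestors. We handle (ii) by following one vacancy at a time as it moves from token to token. The probability that a given token is absent never has to be computed. Our contributions are:

1. We prove that RLT is $2H_{B-L+1}$-competitive (Theorem 2). The only probabilistic step is an induction on the number of eviction candidates (Lemma 3).
2. We obtain the batch bound from the same lemmas (Corollary 1), and prove the lower bounds for both settings by one argument (Theorem 3 and Corollary 2).
3. We determine the single-query ratio of L-LRU, which Wu et al. place between $B-L+1$ and $B-L+2$ (Theorem 1). The analysis of RLT does not use this result.

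No outside theorem is used in the proofs.

## 2 Background

**Marking and Eviction Chains.** Randomized marking, with its $2H_k$ upper bound and the $H_k$ lower bound for paging with $k$ slots, is due to Fiat et al. (1991). Lykouris and Vassilvitskii (2018) organized the misses of a phase into eviction chains. Rohatgi (2020) and Mitzenmacher and Vassilvitskii (2020) give further accounts, and the latter includes the logarithmic bound on chain length under random eviction. We borrow the chains and their recurrence from this work. Our addition is the injection in Lemma 3, which makes the recurrence valid on a tree.

**The Original Analysis of RLT.** Wu et al. (2026) bound the optimum through a case analysis of "ghost" tokens at phase boundaries, and import a bound on misses per phase from two lemmas about L-LRU. They then use the classical estimate $c/s$ for the probability that a stale token is absent, with $c$ clean tokens and $s$ unaccessed stale tokens. That estimate can fail on a tree (Appendix B). Our proof needs none of these steps.

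**Caching with Dependencies.** The closest earlier proof is that of Dallot et al. (2024), who build on the tree caching of Bienkowski et al. (2017). Their Bucketing algorithm is $2H_{\min\{B,\ell\}}$-competitive for acyclic dependencies whose largest antichain has size $\ell$. On a forest, its buckets play the role of unmarked leaves, and its resets protect the current request as ours do. We therefore claim no novelty for the form of the bound. Their proof cuts each phase into fragments, counts evictions and reloads for each bucket and fragment, and establishes a double-sum inequality by induction. For forests, Lemma 3 replaces all of this. More recently, Zhang (2027) studied offline optima and deterministic policies for prefix caches with depth-dependent costs.

## 3 Formal Problem Formulation and Theoretical Analysis

### 3.1 Online Formulation for a Single Worker

**Cache Model.** We identify a token with the prefix that ends at it, so tokens form a rooted forest. A token counts as its own ancestor and descendant. A set is *closed* if it contains all ancestors of its members. The cache $S$ is a closed set of at most $B$ tokens and is initially empty. A *leaf* of $S$ is a member with no child in $S$.

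**Arrival Model.** Each query, together with its response, is a path starting at a root. Its length lies between $L$ and $L_{\max}\le B$. Its tokens are accessed in order from the root, and it is *in progress* from its first access to its last. One token is accessed per step.

- In the *single-query* setting, paths are processed one after another.
- In the *batch* setting, up to $\beta$ paths are in progress at once, with their accesses interleaved arbitrarily. As in Wu et al. (2026), we assume $\beta L_{\max}\le B$.

When token $t$ is accessed, the *active set* $A$ consists of the tokens accessed so far by the queries in progress, including $t$. It is closed, and $|A|\le B$. If $t\notin S$, the access is a *miss* and $t$ is loaded. If the cache is full, a leaf outside $A$ is evicted first. In the single-query setting, $A$ is just the set of ancestors of $t$.

**Competitive Ratio.** The input, including the interleaving, is fixed independently of the policy's random choices. The name of a policy also denotes its number of misses, and OPT is the offline optimum. A policy ALG is *$\alpha$-competitive* if $\mathbb E[\mathrm{ALG}]\le\alpha\,\mathrm{OPT}+C$ on all inputs, for some constant $C$. We write $H_m=\sum_{i=1}^m 1/i$, with $H_0=0$.

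### 3.2 Phases and LRU-based Eviction

**Marks.** We maintain a set $T$ of *marked* tokens, initially empty. Each access to $t$ begins with the update

$$T\leftarrow T\cup\{t\};\qquad\text{if now } |T|=B+1,\text{ reset } T\leftarrow A. \tag{1}$$

A *phase* begins at the first step and at each step with a reset. Let $T_v$ be the marked set at the end of phase $v$, and let $T_0=\varnothing$. The tokens of $T_v\setminus T_{v-1}$ are *clean* in phase $v$, and $c_v$ is their number. All of these depend only on the input.

When an eviction is needed, the *candidates* are the unmarked leaves,

$$U=\{\text{leaves of }S\}\setminus T.$$

A *marking policy* always evicts a candidate. The first lemma records the basic invariants. All proofs are in Appendix A.

**Lemma 1.** *Under any marking policy:*

- *(a) $T$ is closed, and $A\subseteq T\subseteq S$ after every step.*
- *(b) Whenever an eviction is needed, every unmarked cached token has a descendant in $U$, and $U\ne\varnothing$.*
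- *(c) Phase 1 has no evictions. Each phase $v\ge2$ starts with $S=T_{v-1}$ and $|T_{v-1}|=B$.*
- *(d) In the single-query setting, $T_v$ contains the whole path $\Lambda_v$ that is in progress at the first step of phase $v$.*

With these phases, the standard count over two consecutive phases bounds the optimum.

**Lemma 2.** $\sum_v c_v\le 2\,\mathrm{OPT}$.

The same phases settle the ratio of L-LRU, which evicts the least recently accessed leaf outside $A$.

**Theorem 1 (Single-Query).** *The competitive ratio of L-LRU is exactly $B-L+1$.*

## 4 Methodology

### 4.1 Randomized Leaf Token Eviction

> **Algorithm 1 (RLT).** On an access to $t$:
> 1. Update $T$ by (1).
> 2. If $t\notin S$ and $|S|=B$, evict a uniformly random member of $U$.
> 3. If $t\notin S$, load $t$.

The pseudocode of Wu et al. resets the marks to $\{t\}$ instead of $A$. Read literally, it can evict the parent of $t$ or find no leaf to evict. Appendix B shows that it becomes exactly Algorithm 1 once active tokens are protected and an empty candidate set triggers a reset.

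### 4.2 Competitive Ratio via Eviction Chains

Suppose a miss evicts $u$. If the next access to $u$ falls in the same phase, that access is a miss, which we call the *successor* of the first. The *chain* of a miss consists of that miss, its successor, the successor of that one, and so on.

**Lemma 3.** *Condition on any execution of RLT up to a moment when it is about to choose among $m$ candidates. The chain of the current miss has expected length at most $H_m$.*

Every miss lies on the chain of a clean token, and in the single-query setting there are never more than $B-L+1$ candidates. This gives the main theorem.

**Theorem 2 (Single-Query).** *On every input, $\mathbb E[\mathrm{RLT}]\le 2H_{B-L+1}\cdot\mathrm{OPT}$.*

For batches we assume $L\ge2$, as the original proof does. The queries in a batch need not be distinct.

**Corollary 1 (Batch).** *If $\beta\ge2$ and $L\ge2$, then on every input $\mathbb E[\mathrm{RLT}]\le(2H_{B-L-\beta+2}+2)\cdot\mathrm{OPT}$.*

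Both bounds are optimal up to a constant factor.

**Theorem 3 (Single-Query).** *Every randomized online policy has competitive ratio at least $H_{B-L+1}$.*

**Corollary 2 (Batch).** *Every randomized online policy has competitive ratio at least $H_{B-L-\beta+2}$, even when each batch consists of $\beta$ distinct queries.*

Hence the ratio of RLT is $\Theta(\log(B-L))$ in the single-query setting and $\Theta(\log(B-L-\beta))$ in the batch setting, as Wu et al. state.

## 5 Limitations and Conclusion

The logarithmic guarantee for RLT follows from closed marks, a two-phase count and one harmonic recurrence. A factor of about two remains between our upper and lower bounds. The expression maximized in the original single-query proof evaluates to $2H_{B-L+2}-1$. This is within one of our constant, and we do not recover it.

The analysis assumes an oblivious input, so it does not cover schedulers or routers that react to the random cache contents. We also do not revisit the original batch bound for L-LRU.

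## Appendix A: Theoretical Proofs

### A.1 Phases and the Offline Optimum

**Proof of Lemma 1.**

(a) Use induction on the steps. The set $A$ is closed and gains at most the token $t$ in a step. So (1) keeps $T$ closed, keeps $A\subseteq T$, and adds no token other than $t$. The token $t$ is cached after the step, and no marked token is evicted.

(b) An unmarked cached token has a descendant that is a leaf of $S$. This leaf is unmarked because $T$ is closed. Some cached token is unmarked, since $|S|=B\ge|T|$ and $t\in T\setminus S$.

(c) Throughout phase 1 we have $S=T$ after each step, so a miss on a full cache causes a reset. Just before a step with a reset, $|T|=B$, so (a) gives $S=T$.

(d) From the first step of the phase until $\Lambda_v$ ends, $T$ is a prefix of $\Lambda_v$. Since $|\Lambda_v|\le B$, no further reset intervenes. ∎

**Proof of Lemma 2.** OPT has $c_1$ misses in phase 1, since it starts empty. For $v\ge2$, each of the $B+c_v$ tokens of $T_{v-1}\cup T_v$ is active at some step of phases $v-1$ and $v$, so OPT holds it after that step. OPT held at most $B$ tokens before these two phases, so it has at least $c_v$ misses during them. Summing over $v$ counts each miss at most twice. ∎

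### A.2 Competitive Ratio of L-LRU

This subsection adapts the argument of Sleator and Tarjan (1985). It is not needed for RLT.

**Proof of Theorem 1.** Put $k=B-L+1$.

*Upper Bound.* During phase $v$, the marked tokens are exactly those accessed since $\Lambda_v$ began. They are more recent than all unmarked tokens. By Lemma 1(b) and induction on the steps, L-LRU is therefore a marking policy, and it misses each token at most once per phase.

Fix $v\ge2$ and let $a=|\Lambda_v\setminus T_{v-1}|\ge1$. Since $T_{v-1}$ is closed, the other tokens of $\Lambda_v$ precede the token that causes the reset. They stay marked and cached throughout the phase. So the phase costs at most

$$a+|T_v\setminus\Lambda_v|\le a+B-L\le ka.$$

When $\Lambda_{v-1}$ ends, OPT lacks at least $a$ of the $B+a$ tokens of $T_{v-1}\cup\Lambda_v$. None of the absent tokens lies on $\Lambda_{v-1}$, so each is accessed between that moment and the end of $\Lambda_v$. These time intervals are disjoint for different $v$. Hence $\text{L-LRU}\le B+k\cdot\mathrm{OPT}$.

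*Lower Bound.* Use the instance of Section A.4 with $\beta=1$, and always request a path that is not fully cached. In $N$ rounds L-LRU has at least $N$ misses. Every block but the last has at least $k$ rounds, so $\mathrm{OPT}\le B+N/k$. ∎

### A.3 Competitive Ratio of RLT

**Proof of Lemma 3.** We use strong induction on $m$. List the candidates as $u_1,\dots,u_m$ by the time of their next access, latest first. Candidates that are never accessed again go at the front. The input is fixed, so this order is determined before RLT chooses.

Suppose RLT evicts $u_j$ and the miss has a successor. The cache stays full, so the successor also evicts. Let $U'$ be its candidate set. We claim that, whatever random choices are made in between,

$$|U'|\le j-1. \tag{2}$$

When $U'$ is formed, the tokens $u_j,\dots,u_m$ have all been accessed and are marked. Take any $x\in U'$. Within a phase, loaded tokens are marked and marks persist. So $x$ was already cached and unmarked when $u_j$ was chosen, and by Lemma 1(b) it has some $u_i$ as a descendant. Since $T$ is closed and $x$ is still unmarked, $u_i$ is still unmarked, which forces $i<j$.

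Two distinct leaves of a closed set are not ancestors of one another, so they have no common descendant in the forest. The map $x\mapsto i$ is therefore injective, which proves (2).

By (2) and the induction hypothesis, the rest of the chain has expected length at most $H_{j-1}$, given that $u_j$ is evicted. This includes $j=1$, where there is no successor because $U'$ cannot be empty. Since $j$ is uniform, the expected length of the chain is at most

$$1+\frac1m\sum_{j=1}^mH_{j-1}=1+\frac1m\sum_{i=1}^m\frac{m-i}{i}=H_m.\qquad∎$$

**Proof of Theorem 2.** Phase 1 costs $c_1$. Fix a phase $v\ge2$, which starts with cache $T_{v-1}$.

Loaded tokens are marked, so every candidate set in this phase is a subset of $T_{v-1}$. It consists of leaves, so it contains at most one token of the path $\Lambda_{v-1}\subseteq T_{v-1}$. Hence $|U|\le B-L+1$.

Each clean token is missed exactly once in the phase. Any other miss is on a token of $T_{v-1}$ that was evicted earlier in the phase, so it is the successor of an earlier miss. Thus the chains of the $c_v$ clean misses cover all misses of the phase. Lemmas 3 and 2 give

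$$\mathbb E[\mathrm{RLT}]\le H_{B-L+1}\sum_vc_v\le2H_{B-L+1}\cdot\mathrm{OPT}.\qquad∎$$

**Proof of Corollary 1.** The preceding proof used the single-query setting only to bound $|U|$. With the trivial bound $|U|\le B$, it gives $\mathbb E[\mathrm{RLT}]\le2H_B\cdot\mathrm{OPT}$.

Put $k=B-L-\beta+2$. From $(L-2)(\beta-2)\ge0$ we get $L+\beta-2\le\beta L/2\le B/2$. So $B\le2k$, and $H_B\le H_{2k}\le H_k+1$. ∎

### A.4 Lower Bounds

We use the instance of Wu et al. (2026) and the textbook coupon-collector argument (Motwani and Raghavan, 1995).

**Proof of Theorem 3 and Corollary 2.** Put $k=B-L-\beta+2$, with $\beta=1$ for Theorem 3.

*The Instance.* Take $B-L+2$ paths of length $L$ that differ only in their last token. Together they have $B+1$ tokens. Call $\beta-1$ of the paths *fixed* and the other $k+1$ *variable*. A *round* processes the fixed paths and one variable path as a batch. Cut the sequence of rounds greedily into maximal *blocks* that use at most $k$ distinct variable paths.

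An offline policy pays at most $B$ in the first block. It pays once in each later block, by evicting the last token of a variable path that the block does not use. So $r+1$ blocks cost OPT at most $B+r$.

*The Online Cost.* Choose the variable paths independently and uniformly, and stop after the first round of block $r+1$. Let $N$ be the number of rounds. Once a block has used $i$ variable paths, the expected wait for a different one is $(k+1)/(k+1-i)$. Summing over $i=1,\dots,k$ gives

$$\mathbb E[N]=1+r(k+1)H_k.$$

Before each round, an online policy lacks at least one of the $B+1$ tokens. Whatever the past, the round accesses that token with probability at least $1/(k+1)$. The event $N\ge n$ is determined by the first $n-1$ rounds, so

$$\mathbb E[\mathrm{ALG}]\ge\sum_{n\ge1}\frac{\Pr[N\ge n]}{k+1}=\frac{\mathbb E[N]}{k+1}\ge rH_k.$$

If ALG is $\alpha$-competitive, averaging its guarantee over this random input gives $rH_k\le\alpha(B+r)+C$. Letting $r\to\infty$ yields $\alpha\ge H_k$. ∎

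## Appendix B: Discussion on the Original Formulation

**The Reset Rule.** The pseudocode of Wu et al. keeps a set $T'$. On each access it inserts $t$, and it resets $T'\leftarrow\{t\}$ if $|T'|=B+1$. It evicts a random leaf outside $T'$.

Two cases need a convention. Take $B=3$ and the disjoint paths $x_1x_2$, $y_1y_2$, $z_1z_2$. At $y_2$ the marks are reset, and the pseudocode may evict $y_1$, the parent of the token being loaded. If it evicts $x_2$ instead, then $z_1$ evicts $x_1$. At $z_2$ both leaves are then marked, although $|T'|=3$.

We complete the pseudocode as follows:

1. Active tokens are never candidates. Wu et al. likewise exclude evictions from queries in progress.
2. If an eviction is needed and there is no candidate, then $T'\leftarrow\{t\}$. This is the usual rule for marking algorithms.

**Proposition 1.** *In both settings, the completed pseudocode and Algorithm 1 reset at the same steps and choose from the same candidate sets.*

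**Proof.** Run both with the same random choices, and let $\overline{T'}$ be the set of ancestors of members of $T'$. We show by induction that

$$T=\overline{T'}\cup A. \tag{3}$$

Moving to the next step and inserting $t$ preserves (3). Indeed, $A$ contains all ancestors of $t$ and gains no token other than $t$. It loses tokens only from a path that has just finished, and the last token of that path is in $T'$.

Under (3), the candidate sets agree. All of $T'\setminus\{t\}$ is cached, so a leaf of $S$ in $\overline{T'}$ either belongs to $T'$ or is an ancestor of $t$, and hence active.

If $|T|\le B$ after the insertion, then $|T'|\le B$, and a candidate exists when needed by Lemma 1(b). Neither version resets. If $|T|=B+1$, then $S=T\setminus\{t\}$, so an eviction is needed and no candidate exists. Both versions reset, to $T'=\{t\}$ and $T=A$, and (3) holds again. ∎

**The Estimate $c/s$.** Take $B=4$ and the paths $x_1x_2$, $y_1y_2$, $x_1z$, $x_1x_2$. The second phase begins at its only clean token $z$, which evicts $x_2$ or $y_2$ with equal probability. When $x_2$ is requested again, the tokens of the old cache not yet accessed in this phase are $x_2$, $y_1$ and $y_2$. So $c/s=1/3$, whereas $x_2$ is absent with probability $1/2$. This is why Lemma 3 tracks the number of candidates instead of the absence probabilities of individual tokens.
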